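\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KSD}{\mathbb{S}}
\newcommand{\Hp}{\mathcal{H}_p}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbb{I}}

\title{A Second-Moment Proof of the Convergence Rate of\\ Black-Box Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box importance sampling weights a sample by minimizing a kernelized Stein
discrepancy over the probability simplex. Liu and Lee showed that it converges
faster than ordinary Monte Carlo, by building signed control variate weights and
then repairing them with concentration inequalities. We give a one-page proof in
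which nothing needs repair. We assign weights one point at a time, by a rule that
is non-negative for every sample, and follow the error through one recursion for
second moments. The resulting bound implies that of Liu and Lee under the same
assumptions, and removes one of its three terms.
\end{abstract}

\section{Introduction}

Importance sampling estimates expectations under a target $p(x)$ from $n$ points
drawn from a proposal $q(x)$. It needs the ratio $p/q$, and its mean square error
is typically of order $1/n$. The black-box method of \citet{liulee} does not use
$q$. It takes the probability weights that minimize a kernelized Stein discrepancy
to $p$. Their main result (Theorem~3.3, stated in full as their Theorem~B.5) says
that the mean square error is then $o(1/n)$, with an explicit rate governed by the
eigenvalues of the Stein kernel.

To prove this, it suffices to exhibit good \emph{reference weights} in the simplex,
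and the difficulty is to stay in the simplex. Liu and Lee cross-fit an orthogonal
series estimator, extract the signed weights that it induces, and bound their
discrepancy. They then apply Hoeffding's inequality to every weight and a tail
bound for two-sample U-statistics to the total mass. Finally they clip, normalize,
and account for the event on which one of these bounds fails.

We use different reference weights. A quarter of the points receive the usual
self-normalized importance weights. Each later point receives a non-negative weight
that, on average, shrinks the current error on the leading eigenfunctions. The total
mass starts at one and never decreases, so normalizing can only reduce the
discrepancy. The analysis consists of expanding a square. It uses no tail bound,
union bound, clipping or exceptional event.

\subsection*{Related Works}

The reduction to reference weights and the truncation of the spectrum are taken from
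\citet{liulee}, who credit the former to \citet{briol}. \citet{lam} reuse the
weights of Liu and Lee to study a doubly robust estimator.
\citet[Theorem~2]{ldm} prove the $o(1/n)$ conclusion with moment conditions in place
of bounded eigenfunctions; their statement contains no explicit rate. Two recent
works on positive quadrature, \citet{hayakawa} and \citet{nsu}, are discussed in
Section~\ref{sec:other}.

Our ingredients also have precedents. Steering a stream of random points against its
current error in an orthogonal system is the idea behind the Haar thinning strategy
of \citet{dwivedi}. The mean square contraction is of the kind familiar from the
randomized Kaczmarz method \citep{sv}, and \citet{krieg} uses fresh samples to
correct a residual repeatedly in $L^2$ approximation. Our estimate for the first
quarter of the sample is the standard one for self-normalized importance sampling
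\citep[Theorem~2.1]{agapiou}, and we reprove it. What we add is the non-negative
update \eqref{equ:update} and the proof that it yields.

\paragraph{Preliminary and Notation}
We write $\Delta_n=\{w\in\mathbb R^n\colon w_i\ge0,\ \sum_iw_i=1\}$ for the simplex
and $\ind[\cdot]$ for an indicator. The symbols $\E_p$ and $\E_q$ denote integration
against $p$ and $q$, while $\E$ denotes expectation over the sample.

\section{Background: Kernelized Stein Discrepancy}

Let $p$ be a continuously differentiable density on $\X\subseteq\mathbb R^d$ with
score $s_p=\nabla\log p$. From a positive definite base kernel $k$ one forms the
Stein kernel
\[
k_p(x,x')=s_p(x)^\top s_p(x')\,k+s_p(x)^\top\nabla_{x'}k+s_p(x')^\top\nabla_xk
+\operatorname{trace}(\nabla_x\nabla_{x'}k),
\]
where $k$ is evaluated at $(x,x')$ \citep{oates,chw,llj}. As in \citet{liulee}, we
take $k$ in the Stein class of $p$, so that integration by parts leaves no boundary
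term. We use only that $k_p$ is positive definite and satisfies Stein's identity
\begin{equation}\label{equ:stein}
\E_{x\sim p}[k_p(x,x')]=0\qquad\text{for all }x'\in\X .
\end{equation}
The reproducing kernel Hilbert space of $k_p$ is denoted by $\Hp$.

\section{Stein Importance Weights}

Given points $x_1,\dots,x_n$, the discrepancy of a weight vector and the black-box
weights are
\[
\KSD(w)=\sum_{i,j=1}^nw_iw_j\,k_p(x_i,x_j),\qquad
\hat w\in\operatorname*{arg\,min}_{w\in\Delta_n}\KSD(w).
\]
The following standard inequality turns a bound on $\KSD$ into a bound on the
estimation error. Its proof is recalled in Appendix~\ref{app:ksd}.

\begin{pro}\label{pro:cs}
Let $h-\E_ph\in\Hp$ and $C_h=\|h-\E_ph\|_{\Hp}$. For every $w\in\Delta_n$,
\[
\Big|\sum_iw_ih(x_i)-\E_ph\Big|^2\le C_h^2\,\KSD(w).
\]
\end{pro}

\subsection{Convergence Rate}

\begin{ass}\label{ass:main}
The points $x_1,\dots,x_n$ are i.i.d.\ with density $q$, and the following hold.
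\begin{enumerate}
\item $k_p(x,x')=\sum_\ell\lambda_\ell\phi_\ell(x)\phi_\ell(x')$, where the
$\phi_\ell$ are orthonormal in $L^2(p)$, the $\lambda_\ell$ are positive and
non-increasing, and $\Lambda=\sum_\ell\lambda_\ell<\infty$.
\item $\phi_\ell(x)^2\le M_2$ and $w_*(x):=p(x)/q(x)\le M_3$ for all $\ell$ and all
$x\in\X$.
\end{enumerate}
\end{ass}

These are the hypotheses of \citet[Theorem~B.5]{liulee}. They also list a common
bound $M$ on the variances $\operatorname{var}_q[w_*^2\phi_\ell\phi_{\ell'}]$, which
we do not need. Integrating the two bounds in item~2 shows that $M_2,M_3\ge1$. Put
\[
\kappa=M_2M_3,\qquad R(L)=\sum_{\ell>L}\lambda_\ell .
\]

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:main}, for all integers $n,L\ge1$,
\begin{equation}\label{equ:main}
\E\,\KSD(\hat w)\le\frac{32\kappa}{n}
\Big[R(L)+\Lambda\exp\Big(-\frac{3n}{16\kappa L^2}\Big)\Big].
\end{equation}
\end{thm}

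The theorem of Liu and Lee follows by comparing terms.

\begin{cor}[Theorem~B.5 of Liu and Lee]\label{cor:ll}
Under Assumption~\ref{ass:main}, if $h-\E_ph\in\Hp$, then
\[
\E\Big|\sum_i\hat w_ih(x_i)-\E_ph\Big|^2\le64\kappa\,C_h^2\,\frac{\gamma(n)}{n},
\]
where
\[
\gamma(n)=\min_{L\ge1}\Big\{\frac{M_3}{2}R(L)+\frac{M_4}{2}\frac Ln
+M_f\,n(n+2)\exp\Big(-\frac{n}{L^2M_0}\Big)\Big\},
\]
$M_4=2M_3M\Lambda$, $M_f=M_2\Lambda$ and
$M_0=\max\{M_2^2M_3,\ M_3^2(\kappa+\sqrt2)^2\}$.
\end{cor}

\paragraph{Remark}
i) Taking $L=\lceil n^{1/4}\rceil$ shows that the mean square error is always
$o(1/n)$.

ii) Suppose $R(L)=O(L^{-\beta})$ with $\beta>0$. Taking
$L=\lceil c\sqrt{n/\log n}\rceil$ in \eqref{equ:main}, with $c>0$ small, gives mean
square error $O(n^{-1}(\log n/n)^{\beta/2})$. The root mean square error is thus
$O(n^{-(1+\alpha)/2})$ for every $\alpha<\beta/2$. This is the form of Theorem~3.3
of Liu and Lee, who obtain the smaller exponent $\alpha=\beta/(\beta+1)$ for
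$\beta>1$. If $R(L)$ decays exponentially, $L=\lceil n^{1/3}\rceil$ gives mean square
error $O(e^{-c'n^{1/3}})$ for some $c'>0$, where they obtain $O(n^{-2}\log n)$.

iii) Their Theorem~3.3 refers to their Theorem~B.5 for the meaning of $\alpha$, and
it has to be read that way. Without a condition on the decay of $R(L)$, there may be
no valid exponent $\alpha>0$. Appendix~\ref{app:example} gives an example, which
plays no part in the proof.

\medskip
The proof of Theorem~\ref{thm:main} (Appendix~\ref{app:rate}) rests on one
observation. Suppose that the weights chosen so far make an error $e_j$ on $\phi_j$.
Giving a fresh point $x\sim q$ the weight $-\eta\,w_*(x)e_j\phi_j(x)$ changes that
error by $-\eta e_j$ on average, and has no average effect on the other
eigenfunctions. This weight may be negative. However, every $\phi_\ell$ has mean
zero under $p$, so we may add $\eta\,w_*(x)\sqrt{M_2}\,|e_j|$ without changing any of
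these averages. The weight is now non-negative. It is also still proportional to
$|e_j|$, so the noise it introduces dies out together with the error.

\subsection{Other Bounds for Positive Weights}\label{sec:other}

For bounded kernels and $q=p$, \citet[Theorem~6]{hayakawa} obtains a squared
worst-case error of order $R(L)+L^2/n^2$ with high probability. The proof uses the
Berry--Esseen theorem and a Tukey depth bound for random convex hulls. It does not
need bounded eigenfunctions, but its spectral tail lacks the factor $1/n$ in
Corollary~\ref{cor:ll}.

\citet{nsu} show that order $L\log L$ points from a suitable density carry, with
high probability, positive weights that are exact on a given $L$-dimensional space,
and they deduce kernel quadrature bounds. This is sharper than our construction,
which needs $n$ to be at least of order $L^2$, as does that of Liu and Lee. Their
proof uses Lewis densities, moment bounds for suprema of empirical processes, and
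duality.

\section{Conclusion}

The fast rate of black-box importance sampling follows from second moments alone,
once the reference weights are built in sequence and kept non-negative throughout.
The same argument shows that the term $L/n$ in the rate function $\gamma(n)$ of Liu
and Lee is unnecessary.

\appendix

\section{Kernelized Stein Discrepancy}\label{app:ksd}

\begin{proof}[Proof of Proposition~\ref{pro:cs}]
Since $\sum_iw_i=1$, the reproducing property writes the error as the inner product
of $h-\E_ph$ with $\sum_iw_ik_p(x_i,\cdot)$. The latter has squared norm $\KSD(w)$.
Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Convergence Rate}\label{app:rate}

We prove Theorem~\ref{thm:main}. The series for $k_p$ converges uniformly, since its
terms are bounded by $M_2\lambda_\ell$. Integrating \eqref{equ:stein} against
$\phi_\ell(x')p(x')$ therefore gives $\lambda_\ell\E_p\phi_\ell=0$. Hence
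\begin{equation}\label{equ:moments}
\E_q[w_*\phi_\ell]=0,\qquad
\E_q[w_*\phi_j\phi_\ell]=\ind[j=\ell],\qquad
\E_q[w_*^2\phi_\ell^2]\le M_3 .
\end{equation}
Likewise $\E_qw_*=1$ and $\E_qw_*^2\le M_3$. If $k_p$ has finite rank, we may assume
that $L$ is at most the rank, since the right side of \eqref{equ:main} increases
with $L$ from there on. Set
\[
m=\lceil n/4\rceil,\qquad \eta=\frac1{4\kappa L^2}\le\frac14,\qquad
\varepsilon=\frac{4\kappa}{m}.
\]

\subsection*{Step 1: Constructing the weights}

We define $v_1,\dots,v_n$ in order, and write
$e_\ell(t)=\sum_{i\le t}v_i\phi_\ell(x_i)$ for the error on $\phi_\ell$ after $t$
points. Let $Z=\frac1m\sum_{i\le m}w_*(x_i)$. For $i\le m$, put $v_i=w_*(x_i)/(mZ)$,
or $v_i=1/m$ if $Z=0$. For $m\le t<n$, put
\begin{equation}\label{equ:update}
v_{t+1}=\eta\,w_*(x_{t+1})\sum_{j=1}^L
\Big(\sqrt{M_2}\,|e_j(t)|-e_j(t)\,\phi_j(x_{t+1})\Big).
\end{equation}
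The $j$th summand lies between $0$ and $2\sqrt{M_2}\,|e_j(t)|$. So all the $v_i$ are
bounded and non-negative, and $V=\sum_{i\le n}v_i\ge\sum_{i\le m}v_i=1$. Since
$v/V\in\Delta_n$, every sample satisfies
\begin{equation}\label{equ:compare}
\KSD(\hat w)\le\frac{\KSD(v)}{V^2}\le\KSD(v)=\sum_\ell\lambda_\ell\,e_\ell(n)^2 .
\end{equation}

\subsection*{Step 2: Calculating the second moments}

Let $u_\ell(t)=\E[e_\ell(t)^2]$. At time $m$ we have
\[
e_\ell(m)=\frac1m\sum_{i\le m}w_*(x_i)\phi_\ell(x_i)+(1-Z)\,e_\ell(m),
\qquad e_\ell(m)^2\le M_2 .
\]
The first term and $1-Z$ are both averages of $m$ independent centered variables of
variance at most $M_3$. Thus, for every $\ell$,
\begin{equation}\label{equ:start}
u_\ell(m)\le\frac{2M_3}{m}+\frac{2M_2M_3}{m}\le\varepsilon .
\end{equation}

For $m\le t<n$, let $\E_t$ denote expectation given $x_1,\dots,x_t$. By
\eqref{equ:moments}, the bound on the summands in \eqref{equ:update}, and the
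Cauchy--Schwarz inequality,
\begin{align*}
\E_t\big[v_{t+1}\phi_\ell(x_{t+1})\big]&=-\eta\,e_\ell(t)\,\ind[\ell\le L],\\
\E_t\big[v_{t+1}^2\phi_\ell(x_{t+1})^2\big]
&\le4\kappa\eta^2\Big(\sum_{j\le L}|e_j(t)|\Big)^2
\le\frac\eta L\sum_{j\le L}e_j(t)^2 .
\end{align*}
Square the identity $e_\ell(t+1)=e_\ell(t)+v_{t+1}\phi_\ell(x_{t+1})$ and take
expectations. With $U(t)=\max_{j\le L}u_j(t)$, this gives
\begin{equation}\label{equ:rec}
u_\ell(t+1)\le\big(1-2\eta\,\ind[\ell\le L]\big)\,u_\ell(t)+\eta\,U(t).
\end{equation}

\subsection*{Step 3: Summing over the spectrum}

For $\ell\le L$, \eqref{equ:rec} gives $U(t+1)\le(1-\eta)U(t)$, so
$U(t)\le\varepsilon(1-\eta)^{t-m}$ by \eqref{equ:start}. For $\ell>L$, it then gives
\[
u_\ell(n)\le\varepsilon+\eta\sum_{s\ge0}\varepsilon(1-\eta)^s=2\varepsilon .
\]
Substituting both bounds in \eqref{equ:compare},
\[
\E\,\KSD(\hat w)\le\varepsilon\big[\,2R(L)+\Lambda(1-\eta)^{n-m}\big].
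\]
Finally, $\varepsilon\le16\kappa/n$ and
$(1-\eta)^{n-m}\le e^{\eta-3n\eta/4}\le2e^{-3n\eta/4}$. This proves
Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:ll}]
We have $M_3\ge1$, $M_f\ge\Lambda$ and
$M_0\ge(\kappa+\sqrt2)^2\ge4\sqrt2\,\kappa\ge16\kappa/3$. So for every $L$, the
bracket in \eqref{equ:main} is at most twice the expression minimized in
$\gamma(n)$. Minimize over $L$ and apply Proposition~\ref{pro:cs}.
\end{proof}

\section{Additional Result: A Power Rate Needs Spectral Decay}\label{app:example}

This appendix serves only to justify Remark~iii).

\begin{pro}
There are $p=q$, a Stein kernel satisfying Assumption~\ref{ass:main}, and $h\in\Hp$,
such that $\E|\sum_i\hat w_ih(x_i)-\E_ph|^2$ is not $O(1/(n\log n))$.
\end{pro}

\begin{proof}
Let $p=q$ be uniform on $[0,1]$. Put $c(x)=\cos2\pi x$ and $g=\max(c+\frac12,0)$.
Then $c\le g-\frac12$, and $g$ vanishes on $[\frac13,\frac23]$ modulo~$1$. Below we
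choose increasing integers $n_j$ and $0=a_0<a_1<\cdots$. In terms of these, let
\[
I_j=\{s\in\mathbb Z\colon a_{j-1}<s<a_j\},\quad N_j=4^{a_j},\quad
\mu_1=1,\quad \tau_j=\frac{\mu_j}{100\,n_j},\quad \mu_{j+1}=\frac{\tau_j}{12}.
\]
Set $f_s(x)=g(N_jx)\,c(4^sx)$ for $s\in I_j$, and $f_{a_j}(x)=c(N_jx)$. Define
\[
k_p=\sum_{j\ge1}k^{(j)},\qquad
k^{(j)}(x,y)=\frac{2\mu_j}{|I_j|}\sum_{s\in I_j}f_s(x)f_s(y)
+\tau_j\,f_{a_j}(x)f_{a_j}(y).
\]
Translation by $4^{-s}/2$ changes the sign of $f_s$ and fixes $f_t$ for $t>s$. So the
$f_s$ are orthogonal and have mean zero. They are bounded by $3/2$, and their squared
norms equal $\frac12\int_0^1g^2$ or $\frac12$. As $\sum_j\mu_j<\infty$,
Assumption~\ref{ass:main} holds. Moreover, $k_p$ is the Stein kernel of
$k(x,y)=\int_0^x\!\int_0^yk_p$, which vanishes on the boundary. Since
$|k^{(t)}|\le6\mu_t$, we also have $\sum_{t>j}|k^{(t)}|\le\tau_j$.

Given the blocks before $j$, we choose $n_j$ with $\mu_j\log n_j\ge j$, and then
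$a_j$, so that a sample of size $n_j$ has both of the following properties with
probability at least $1/2$.
\begin{enumerate}
\item[(a)] Some $w\in\Delta_{n_j}$ supported on
$\{i\colon N_jx_i\bmod1\in(\frac13,\frac23)\}$ has discrepancy less than $\tau_j$ for
the kernel $\sum_{t<j}k^{(t)}$.
\item[(b)] The matrix $G_{ii'}=\frac2{|I_j|}\sum_{s\in I_j}c(4^sx_i)c(4^sx_{i'})$ has
all eigenvalues at least $1/2$.
\end{enumerate}
To see that this is possible, first replace the numbers $N_jx_i\bmod1$ in (a) by
independent uniform variables $y_i$. The selected points then form a uniform sample
of size $\mathrm{Binomial}(n_j,\frac13)$. By Theorem~\ref{thm:main} and Markov's
inequality, (a) holds with probability tending to one as $n_j\to\infty$. Fix $n_j$ so
that this probability exceeds $3/4$, and let $a_j\to\infty$. Then
$(x_i,N_jx_i\bmod1)_i$ converges in law to $(x_i,y_i)_i$. Since (a) is an open
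condition, its probability eventually exceeds $3/4$. Each entry of $G-I$ is an
average of $|I_j|$ bounded, centered, uncorrelated variables, so the probability of
(b) tends to one.

Suppose (a) and (b) hold. For the weights in (a), the blocks before $j$, block $j$,
and the later blocks each contribute at most $\tau_j$. Therefore
\[
\frac{\mu_j}{2n_j}\Big(\sum_i\hat w_i\,g(N_jx_i)\Big)^2
\le\frac{\mu_j}{2}\sum_i\hat w_i^2\,g(N_jx_i)^2\le\KSD(\hat w)\le3\tau_j .
\]
It follows that $\sum_i\hat w_ig(N_jx_i)\le\frac14$, and so
$\sum_i\hat w_if_{a_j}(x_i)\le-\frac14$. Thus the unit vector
$\sqrt{\tau_j}\,f_{a_j}$ of $\Hp$ has mean square error at least
$\tau_j/32\ge j/(3200\,n_j\log n_j)$ at sample size $n_j$.

The bounded linear maps $h\mapsto\sqrt{n_j\log n_j}\,\sum_{i\le n_j}\hat w_ih(x_i)$,
from $\Hp$ to square integrable random variables, therefore have norms tending to
infinity. Every $h\in\Hp$ has $\E_ph=0$, so the uniform boundedness principle gives
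the required $h$.
\end{proof}

\end{document}
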